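# The integrality gap of a drayage problem with several truck types

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the drayage problem in which one-container trucks leave a port, serve an importer, an exporter or both, and return. Its linear programming relaxation is known to be exact when all trucks have the same costs. We determine how far from exact it can be with $\tau$ types of trucks. Route costs are assumed to be monotone and subadditive. This holds when each truck has nonnegative arc costs that obey the triangle inequality and a nonnegative handling cost that does not depend on the customer. We prove that the worst-case integrality gap, over all fleet sizes and demands, is $3/2$ for two types and $2-\Theta(1/\sqrt{\tau})$ in general. Asymptotically, the coefficient of $1/\sqrt\tau$ lies between $\sqrt{1/2}\approx0.707$ and $\sqrt{2/3}\approx0.816$. The upper bound on the gap comes from a polynomial-time rounding algorithm, and the lower bound from explicit instances in which each truck has its own tree distance.

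*Keywords:* Drayage, Heterogeneous Fleet, Integrality Gap, Three-Index Assignment, LP Rounding

## 1. Introduction

The integrality gap of a formulation is the worst ratio between its integer optimum and the optimum of its continuous relaxation. When a relaxation is exact under some hypothesis, the gap measures how much of that property survives as the hypothesis is weakened.

This paper carries out such an analysis for *drayage*, the road transport of containers between a port and its customers. In the *stay-with* variant, a truck keeps its container along the whole route, and a container emptied at an importer can be refilled at an exporter. Lai et al. [1] modeled this variant for heterogeneous fleets. For one-container trucks, Di Francesco et al. [2] proved that the relaxation has an integer optimal solution if the costs are the same for all trucks. They also gave two formulations for truck-dependent costs. They showed that these are not totally unimodular, but did not bound their gap.

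With truck-dependent costs, the problem is an axial three-index assignment problem. Crama and Spieksma [3] gave a $4/3$-approximation for the case of a single distance defined on all three index sets. That result does not apply here, because each truck has its own distance. Hub heuristics, which match one index set separately to each of the others, are studied in [4], and for monotone subadditive vector costs in [5]. Taking the trucks as the hub gives the factor 2 in our setting. Integrality gaps for maximum matchings with color bounds are studied in [6].

The closest construction is due to Belgi and Nutov [7, Sections 5 and 6], who consider minimum-power disjoint paths. They encode two paths on a common ground set by two perfect matchings. Transferred to drayage, their example gives the ratio $2-1/m$ with $m^2+1$ trucks, so the limit value 2 should be credited to their idea. This leaves open how many truck *types* are needed to approach 2. A type may contain arbitrarily many trucks, so a few types could conceivably suffice. To our knowledge, the dependence of the gap on the number of types has not been studied.

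Let $\Gamma(\tau)$ be the worst-case gap for at most $\tau$ types with monotone and subadditive route costs. Our main result is

$$\sqrt{3\tau/2}-O(\tau^{1/6})\;\le\;\frac1{2-\Gamma(\tau)}\;\le\;\sqrt{2\tau}+10\,\tau^{1/4}.$$

In Section 2, we state the model and prove that $\Gamma(2)=3/2$. In Section 3, we prove the upper bound by a rounding algorithm. In Section 4, we prove the lower bound by instances that use asymptotically one third fewer trucks than those obtained from [7]. Finally, we transfer the reduction of [7] to show that, for unrestricted $\tau$, no polynomial-time algorithm has a constant ratio below 2 unless P = NP.

## 2. Two formulations for one-container trucks of several types

We consider a port $p$, a set $I$ of importers, a set $E$ of exporters and a set $K$ of trucks. Each customer $j\in I\cup E$ has a positive integer demand $d_j$. Truck $k$ has arc costs $c^k$ and handling costs $h^k$. It either stays idle or performs one of the following routes:

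- $p\to i\to l\to p$, at cost $f^k_{il}=h^k_{pi}+c^k_{pi}+c^k_{il}+c^k_{lp}$, for $i\in I$ and $l\in E$;
- $p\to i\to p$, at cost $f^k_{ip}=h^k_{pi}+c^k_{pi}+c^k_{ip}$, for $i\in I$;
- $p\to l\to p$, at cost $f^k_{pl}=h^k_{pl}+c^k_{pl}+c^k_{lp}$, for $l\in E$.

The route formulation of [2] is:

$$\min\ \sum_{k\in K}\Big[\sum_{i\in I,\,l\in E}f^k_{il}x^k_{il}+\sum_{i\in I}f^k_{ip}x^k_{ip}+\sum_{l\in E}f^k_{pl}x^k_{pl}\Big]\tag{1}$$

$$\sum_{k\in K}\Big(x^k_{ip}+\sum_{l\in E}x^k_{il}\Big)=d_i\qquad i\in I\tag{2}$$

$$\sum_{k\in K}\Big(x^k_{pl}+\sum_{i\in I}x^k_{il}\Big)=d_l\qquad l\in E\tag{3}$$

$$\sum_{i\in I,\,l\in E}x^k_{il}+\sum_{i\in I}x^k_{ip}+\sum_{l\in E}x^k_{pl}\le1\qquad k\in K\tag{4}$$

$$x^k_{il},\,x^k_{ip},\,x^k_{pl}\in\{0,1\}.\tag{5}$$

We write $\mathrm{OPT}$ for its optimal value and $\mathrm{LP}$ for that of its continuous relaxation. The arc formulation of [2] has the same two values, since (1)-(5) is obtained from it by eliminating variables through equations.

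Throughout the paper, route costs are *monotone and subadditive*:

$$\max\{f^k_{ip},f^k_{pl}\}\;\le\;f^k_{il}\;\le\;f^k_{ip}+f^k_{pl}\qquad i\in I,\ l\in E,\ k\in K.\tag{6}$$

Condition (6) implies that route costs are nonnegative. It holds if each $c^k$ is the restriction of a nonnegative distance that obeys the triangle inequality, and $h^k_{pj}\ge0$ does not depend on $j$. The distance may be asymmetric.

Two trucks have the same *type* if all their route costs coincide. We define $\Gamma(\tau)$ as the supremum of $\mathrm{OPT}/\mathrm{LP}$ over the feasible instances that satisfy (6), have at most $\tau$ types and have $\mathrm{LP}>0$.

For the proofs we use a balanced formulation. Let $n=|K|$. Replace each customer $j$ by $d_j$ copies of unit demand, and add dummy customers until there are $n$ importers and $n$ exporters. Serving a dummy customer means skipping that stop. From now on, $I$ and $E$ denote these new sets, $k\in\{1,\dots,\tau\}$ denotes a type, and $n_k$ is the number of trucks of type $k$.

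Let $T=\{1,\dots,\tau\}\times I\times E$. For a triple $t=(k,i,l)$, define:

- $f_t$, the cost of the corresponding route, which is 0 for an idle truck;
- $a_t=a_{ki}=f^k_{ip}$, or 0 if $i$ is a dummy;
- $b_t=b_{kl}=f^k_{pl}$, or 0 if $l$ is a dummy;
- $s_t=a_t+b_t-f_t$, the *saving* obtained by serving $i$ and $l$ together.

By (6),

$$0\le s_t\le\min\{a_t,b_t\}\le\max\{a_t,b_t\}\le f_t.\tag{7}$$

The balanced formulation minimizes $f\cdot x$ over the integer vectors $x\ge0$ such that

$$\sum_{k,l}x_{kil}=1\qquad i\in I\tag{8}$$

$$\sum_{k,i}x_{kil}=1\qquad l\in E\tag{9}$$

$$\sum_{i,l}x_{kil}=n_k\qquad k=1,\dots,\tau.\tag{10}$$

Its integer solutions describe the same routings as (1)-(5). The relaxations also have the same value. In one direction, assign the slack of (4) to the idle route, sum over the trucks of each type, and spread each route evenly over the corresponding copies and dummies. In the other direction, sum over copies and dummies, and divide evenly among the trucks of each type.

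We first settle the cases of one and two types. The case of one type follows from [2].

**Proposition 1.** *Every feasible instance with $\tau$ types that satisfies (6) has $\mathrm{OPT}\le(2-1/\tau)\,\mathrm{LP}$. Moreover, $\Gamma(2)=3/2$.*

*Proof.* Let $x$ be an optimal solution of the balanced relaxation and let $S=s\cdot x$. By (7), $S\le\mathrm{LP}$. Choose a type $k$ whose triples contribute an amount $S_k\ge S/\tau$ to $S$.

Consider the following transportation problem. Each importer supplies one unit and each exporter demands one unit. For each type $j\ne k$, a node $j^I$ demands $n_j$ units and a node $j^E$ supplies $n_j$ units. The arcs are $(i,l)$ with cost $f_{kil}$, $(i,j^I)$ with cost $a_{ji}$, and $(j^E,l)$ with cost $b_{jl}$.

Sending $x_{kil}$, $\sum_l x_{jil}$ and $\sum_i x_{jil}$ along these arcs gives a feasible flow of cost $\mathrm{LP}+S-S_k$. Hence some integer flow costs no more. This flow uses exactly $n_k$ arcs $(i,l)$, which we assign to the trucks of type $k$. For $j\ne k$, pair the importers sent to $j^I$ arbitrarily with the exporters supplied by $j^E$. Savings are nonnegative, so
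$$\mathrm{OPT}\le\mathrm{LP}+S-S_k\le(2-1/\tau)\,\mathrm{LP}.$$

For the lower bound, take two trucks, customers $i_1,i_2,l_1,l_2$ of unit demand, and no handling costs. Each truck measures distances on a line with the port at 0:

| | customers at $-1/2$ | customers at $1/2$ |
|---|---|---|
| truck 1 | $i_1,\ l_1$ | $i_2,\ l_2$ |
| truck 2 | $i_1,\ l_2$ | $i_2,\ l_1$ |

The four routes given by the cells of the table cost 1, and the other two-customer routes cost 2. Giving value $1/2$ to these four routes shows that $\mathrm{LP}\le2$. In an integer solution each truck serves two customers, and exactly one of the two routes is in the table. Thus $\mathrm{OPT}=3$. $\square$

Some assumption such as (6) is necessary. If every $f^k_{il}$ in this example is decreased by 1, then $\mathrm{LP}=0$ and $\mathrm{OPT}=1$.

## 3. A rounding algorithm for trucks of several types

In this section we improve the term $1/\tau$ of Proposition 1 to order $1/\sqrt\tau$. The proof of that proposition handles the case $\mathrm{LP}=0$, so we scale the costs to have $\mathrm{LP}=1$. Fix an optimal vertex $x$ of the balanced relaxation, and let $F$ be its support and $S=s\cdot x$. By (7),

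$$a\cdot x\le1,\qquad b\cdot x\le1,\qquad S\le 1,\qquad a\cdot x+b\cdot x=1+S.\tag{11}$$

Let $P_I$ be the set of nonnegative vectors in $\mathbb R^T$ that satisfy (8) and (10). Let $P_E$ be the set of those that satisfy (9) and (10). Both constraint matrices are incidence matrices of bipartite multigraphs, so they are totally unimodular. The vertices of $P_I$ and $P_E$ are therefore 0/1 vectors. We identify them with subsets of $T$ and write, for example, $a(X)=\sum_{t\in X}a_t$.

A vertex $X$ of $P_I$ and a vertex $Y$ of $P_E$ can be *spliced* into an integer solution. First keep the triples of $X\cap Y$. Each type then has as many remaining importers in $X$ as remaining exporters in $Y$, and we pair them arbitrarily. The resulting cost is at most

$$a(X)+b(Y)-s(X\cap Y).\tag{12}$$

Call a pair $(y,z)$ *admissible* if $y\in P_I$, $z\in P_E$, $a\cdot y=a\cdot x$ and $b\cdot z=b\cdot x$. To *round* such a pair, write $y$ and $z$ as convex combinations of vertices with positive coefficients. Then splice every vertex of the first combination with every vertex of the second, and return the cheapest solution.

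The next lemma shows that, if the rounded solution is expensive, little of the total saving lies on triples of large value or of large individual saving.

**Lemma 1.** *Suppose that rounding an admissible pair $(y,z)$ returns a solution of cost at least $Z$, and let $D=1+S-Z$. Then $D\ge0$, and every vector $w$ with $0\le w_t\le\min\{y_t,z_t\}$ for all $t$ satisfies*

$$\sum_{t}s_tw_t^2\le D,\tag{13}$$

$$\sum_{t}w_t\,\frac{s_t^2}{1+s_t}\le D.\tag{14}$$

*Proof.* Draw $X$ and $Y$ independently from the two convex combinations. Let $\alpha$ and $\beta$ be the least values taken by $a(X)$ and $b(Y)$. Then $\alpha,\beta\le1$ by (11), and $Z\le\alpha+\beta$ by (12). Define
$$g_I(X)=a(X)-\alpha,\qquad g_E(Y)=b(Y)+\alpha-Z.$$
We have $g_I(X)\ge0$ and $g_E(Y)\ge b(Y)-\beta\ge0$. By (11), $\mathbb E[g_I(X)+g_E(Y)]=D$, so $D\ge0$. By (12) and (7), all outcomes satisfy

$$s(X\cap Y)\le g_I(X)+g_E(Y),\tag{15}$$

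$$s(X)\le1+g_I(X),\qquad s(Y)\le1+g_E(Y).\tag{16}$$

Taking expectations in (15) gives $\sum_t s_ty_tz_t\le D$, which implies (13).

To prove (14), let $\varphi(\xi)=\xi/(1+\xi)$. This function is increasing and subadditive for $\xi\ge0$. Let $W$ be the support of $w$. For $t\in W$, let $g_{I,t}$ be the least value of $g_I(X)$ over the outcomes $X$ that contain $t$, and define $g_{E,t}$ in the same way. By (15), $s_t\le g_{I,t}+g_{E,t}$. Therefore
$$\sum_{t\in W}w_ts_t\varphi(s_t)\le\sum_{t\in W}y_ts_t\varphi(g_{I,t})+\sum_{t\in W}z_ts_t\varphi(g_{E,t}).$$
By (16), the first sum on the right is
$$\mathbb E\Big[\sum_{t\in X\cap W}s_t\varphi(g_{I,t})\Big]\le\mathbb E\big[s(X)\,\varphi(g_I(X))\big]\le\mathbb E[g_I(X)].$$
Similarly, the second sum is at most $\mathbb E[g_E(Y)]$. Adding the two bounds gives (14). $\square$

The support of $x$ grows with the number of trucks. We now replace $x$ by a vector whose number of small nonzero entries depends only on the number of types. The proof applies twice the standard rank argument for vertices (see, e.g., [8]).

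**Lemma 2.** *Let $r\ge3$ be an integer and let $N=2\tau+2\tau/(r-2)$. One can compute in polynomial time an admissible pair $(y,z)$ and a vector $w$ such that:*

1. *$0\le w_t\le\min\{y_t,z_t,1/r\}$ for all $t$;*
2. *$s\cdot w\ge\sum_t s_t\min\{x_t,1/r\}$;*
3. *at most $N$ triples have $0<w_t<1/r$.*

*Proof.* Let $H$ be the bipartite multigraph on $I\cup E$ with one edge $il$ for each $(k,i,l)\in F$. Consider the space of vectors supported on $F$ whose sum at every customer is zero. Since $H$ is bipartite, this space has dimension $\sum_C(|F_C|-|V_C|+1)$, where the sum runs over the connected components $C=(V_C,F_C)$ of $H$. Since $x$ is a vertex, no nonzero vector of this space also has zero sum on every type. Hence the dimension is at most $\tau$.

If a customer has degree one, its edge has value 1 in $x$, so its component is a single edge. In every other component all degrees are at least two, and
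$$\sum_{j\in V_C}(\deg j-2)=2(|F_C|-|V_C|).$$
These quantities add up to at most $2\tau$. It follows that at most $2\tau/(r-2)$ customers have degree $r$ or more.

Now consider the following linear program in the vectors $w,u,u'$, all supported on $F$:
$$\max\{\,s\cdot w\ :\ (w+u,\,w+u')\text{ is admissible},\ \ 0\le w\le1/r,\ \ u,u'\ge0\,\}.$$
Its feasible region is bounded and contains the point given by $w_t=\min\{x_t,1/r\}$ and $u=u'=x-w$. Take an optimal vertex and put $y=w+u$ and $z=w+u'$. Properties 1 and 2 hold.

The $n+\tau$ equations of $P_I$ contain one redundant equation, and so do those of $P_E$. Together with the two cost equations, the system has rank at most $2n+2\tau$. Thus at most $2n+2\tau$ variables are not at one of their bounds.

At an importer of degree less than $r$, the entries of $w$ sum to less than 1. So $u_t>0$ for some triple $t$ that contains this importer. The same holds for exporters and $u'$. These variables are distinct for distinct customers, so at least $2n-2\tau/(r-2)$ entries of $u$ and $u'$ are positive. This leaves at most $N$ entries of $w$ strictly between their bounds. $\square$

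**Theorem 1.** *For every feasible instance with $\tau$ types that satisfies (6), one can compute an integer solution of cost at most*
$$\Big(2-\frac1{\sqrt{2\tau}+10\,\tau^{1/4}}\Big)\,\mathrm{LP}$$
*in time polynomial in the size of (1)-(5).*

*Proof.* Let $r=2+\lceil\tau^{1/4}\rceil$, and take $y,z,w$ and $N$ from Lemma 2. Round both $(x,x)$ and $(y,z)$, and return the cheaper of the two solutions. This takes polynomial time, because a point of $P_I$ or $P_E$ can be decomposed in polynomial time into at most $|T|+1$ vertices.

Let $Z$ be the cost of the returned solution, and put $D=1+S-Z$ and $\delta=2-Z$. Lemma 1 applies to both pairs with this $D$. Moreover, $\delta=1-S+D\ge D\ge0$.

Every real $\xi$ satisfies $\xi-1/r\le r\xi^2/4$. Hence property 2, together with (13) for the pair $(x,x)$, gives

$$S-s\cdot w\le\frac r4\sum_t s_tx_t^2\le\frac{rD}4.\tag{17}$$

By (13) for the pair $(y,z)$, the triples with $w_t=1/r$ contribute at most $rD$ to $s\cdot w$.

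Let $J$ be the set of triples with $0<w_t<1/r$, and put $\psi_t=s_t/(1+s_t)$. Then
$$\psi_t\le s_t,\qquad \psi_t^2\le\frac{s_t^2}{1+s_t}=s_t-\psi_t.$$
By (14), $\sum_{t\in J}w_t(s_t-\psi_t)\le D$. Hölder's inequality, (13), (14) and property 3 give
$$\sum_{t\in J}w_t\psi_t\le\Big(\sum_{t\in J}w_t^2\psi_t\Big)^{1/3}\Big(\sum_{t\in J}w_t\psi_t^2\Big)^{1/3}|J|^{1/3}\le(ND^2)^{1/3}.$$

Adding these three estimates to (17), we obtain $S\le(1+5r/4)D+(ND^2)^{1/3}$. Since $1=\delta+S-D$ and $D\le\delta$,
$$1\le\Big(1+\frac{5r}4\Big)\delta+(N\delta^2)^{1/3}\le\Big(1+\frac{5r}4\Big)\delta+\frac{2\sqrt N\,\delta+1}3.$$
The last step is the inequality of arithmetic and geometric means for the three numbers $\sqrt N\delta$, $\sqrt N\delta$ and $1$. Rearranging shows that $\delta>0$ and
$$\frac1\delta\le\sqrt N+\frac32+\frac{15r}8.$$
Finally, $\sqrt N\le\sqrt{2\tau}+\tau^{1/4}/\sqrt2$ and $r\le3+\tau^{1/4}$. Therefore
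$$\frac1\delta\le\sqrt{2\tau}+\Big(\frac1{\sqrt2}+\frac{15}8\Big)\tau^{1/4}+\frac{57}8\le\sqrt{2\tau}+10\,\tau^{1/4}.\qquad\square$$

## 4. A family of instances with a large gap

In this section the assignment of importers encodes one path, the assignment of exporters encodes another, and the cost is the size of their union. The encoding of a path by a perfect matching is that of [7, Section 5.1]. We extend it by letting one truck represent several elements of the ground set, and this is what reduces the number of trucks.

A *two-sided network* has a set $V$ of nodes, a further node $0$, and a set of *links*. Each link $e$ has a head $v(e)\in V$. For each side $\sigma\in\{I,E\}$, we are also given a set $U_\sigma(e)\subseteq V\cup\{0\}$ of tails for each link $e$, and a set $V_\sigma\subseteq V$ of terminal nodes. For each side, the digraph with an arc $(u,v(e))$ for every link $e$ and every $u\in U_\sigma(e)$ must have no loops, directed cycles or parallel arcs.

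A *$\sigma$-path* is a sequence of links $e_1,\dots,e_j$ such that $0\in U_\sigma(e_1)$, $v(e_h)\in U_\sigma(e_{h+1})$ for $h<j$, and $v(e_j)\in V_\sigma$. The network has *order* $m$ if all $I$-paths and all $E$-paths have exactly $m$ links. Let $\mu$ be the minimum of $|P\cup Q|$ over all $I$-paths $P$ and $E$-paths $Q$, viewed as sets of links. If there is no such pair, let $\mu=\infty$.

A network of order $m$ defines the following drayage instance. For each $v\in V\cup\{0\}$ there are a truck $v$, an importer $i_v$ and an exporter $l_v$. Demands are 1 and handling costs are 0. The arc costs of truck $v$ are the distances in a star whose center is the port. This star has a *short leg* of length $1/2$ for each link with head $v$, and one *long leg* of length $m$. The customers are placed as follows:

- for a truck $v\in V$, the customers $i_v$ and $l_v$ are at the center;
- for a truck $v\in V$ and a link $e$ with head $v$, the importers $i_u$ with $u\in U_I(e)$ and the exporters $l_u$ with $u\in U_E(e)$ are at the end of the leg of $e$;
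- for truck $0$, the importers $i_u$ with $u\in V_I$ and the exporters $l_u$ with $u\in V_E$ are at the center;
- for every truck, all remaining customers are at the end of the long leg.

The placement is well defined because there are no loops or parallel arcs. The costs satisfy (6), and a route costs twice the total length of the distinct legs it visits.

**Lemma 3.** *The instance defined by a network of order $m$ satisfies $\min\{2m,\mu\}\le\mathrm{OPT}\le\mu$. If the links can be partitioned into $m$ $I$-paths, and also into $m$ $E$-paths, then $\mathrm{LP}\le m$.*

*Proof.* Let $P$ be an $I$-path with heads $v_1,\dots,v_m$, and let $v_0=0$. These nodes are distinct. Give importer $i_{v_{h-1}}$ to truck $v_h$ for $h=1,\dots,m$, importer $i_{v_m}$ to truck $0$, and importer $i_v$ to every other truck $v$. Assign the exporters in the same way along an $E$-path $Q$. The legs visited are exactly those of $P\cup Q$, and each costs 1. Hence $\mathrm{OPT}\le\mu$.

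Conversely, consider an integer solution of cost less than $2m$. It visits no long leg. Every truck $v$ serves an importer $i_{\pi(v)}$, where $\pi$ is a permutation of $V\cup\{0\}$. Since $\pi(0)\in V_I$, the cycle of $\pi$ through $0$ has length at least two. For each node $v\ne0$ of this cycle, $\pi(v)\in U_I(e)$ for some link $e$ with head $v$. In reverse order, these links form an $I$-path whose legs are all visited. The exporters give an $E$-path with the same property, so the cost is at least $\mu$.

For the last claim, let $P_1,\dots,P_m$ and $Q_1,\dots,Q_m$ be the two partitions. For a link $e$, let $u_\sigma(e)$ be the head of the link before $e$ in its $\sigma$-path, or $0$ if $e$ comes first. Let $\lambda(v)$ be the number of links with head $v$. Exactly $\lambda(v)$ paths of each partition visit $v$, so $\lambda(v)\le m$. Define a fractional solution as follows:

- for each link $e$, truck $v(e)$ serves $i_{u_I(e)}$ and $l_{u_E(e)}$ with value $1/m$;
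- each truck $v\in V$ serves $i_v$ and $l_v$ with value $1-\lambda(v)/m$;
- for each $h=1,\dots,m$, add $1/m$ to the route in which truck $0$ serves the importer of the last node of $P_h$ and the exporter of the last node of $Q_h$.

Every truck has total value 1. Each path $P_h$ that visits $v\in V$ contributes $1/m$ to $i_v$, either through its next link or through truck $0$. Every path $P_h$ contributes $1/m$ to $i_0$. Thus every importer has total value 1, and the same holds for the exporters. Only the $m^2$ routes of the first kind have nonzero cost. Each has cost 1 and value $1/m$, so $\mathrm{LP}\le m$. $\square$

We now build the networks. The starting point is the example of [7, Theorem 6], written as a grid. We then apply to both sides the diamond substitution known from [9], with the two diamonds twisted relative to each other.

**Theorem 2.** *Let $q\ge1$ and $j\ge0$ be integers, and let $m=2^jq$. There is an instance with*
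$$\frac{2m^2+q^2}{3}+1$$
*trucks such that $\mathrm{OPT}=2m-1$ and $0<\mathrm{LP}\le m$. It has unit demands and no handling costs, and the arc costs of each truck are distances in a star.*

*Proof.* Call a network of order $m$ *good* if it has the following properties:

- every link has exactly one tail on each side;
- the links can be partitioned into $m$ $I$-paths, and also into $m$ $E$-paths;
- every $I$-path shares exactly one link with every $E$-path.

By Lemma 3, a good network gives $\mathrm{OPT}=2m-1$ and $\mathrm{LP}\le m$. Proposition 1 then gives $\mathrm{LP}>0$.

For $j=0$, let $V$ be the set of cells of a $q\times q$ grid, with one link into each cell. The $I$-tail of this link is the previous cell in the row, and its $E$-tail is the previous cell in the column. A missing cell is replaced by $0$. Let $V_I$ be the last column and $V_E$ the last row. The $I$-paths are the rows and the $E$-paths are the columns, so this network is good of order $q$.

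We show how to double the order of a good network. For each link $e$, with head $v$ and tails $u_I$ and $u_E$, add two nodes $e'$ and $e''$. Replace $e$ by the following four links, and keep the terminal sets unchanged.

| link | head | $I$-tail | $E$-tail |
|---|---|---|---|
| $e_1$ | $e'$ | $u_I$ | $u_E$ |
| $e_2$ | $e''$ | $u_I$ | $u_E$ |
| $e_3$ | $v$ | $e'$ | $e''$ |
| $e_4$ | $v$ | $e''$ | $e'$ |

On each side, every arc becomes two internally disjoint paths of length two. No loop, directed cycle or parallel arc is created. The new $I$-paths are obtained from the old ones by replacing each link $e$ by $\{e_1,e_3\}$ or $\{e_2,e_4\}$. For the new $E$-paths, the two choices are $\{e_2,e_3\}$ and $\{e_1,e_4\}$. Hence the order doubles.

Each choice on the importer side has exactly one link in common with each choice on the exporter side. So a new $I$-path and a new $E$-path share exactly one link. Each path of an old partition gives two new paths, by making the first choice everywhere or the second choice everywhere. These paths form the new partitions, and the new network is good.

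A good network of order $m'$ has $m'^2$ links, so doubling it adds $2m'^2$ nodes. After $j$ doublings,
$$|V|=q^2+2q^2\,\frac{4^j-1}3=\frac{2m^2+q^2}3.$$
Adding truck $0$ gives the stated number of trucks. $\square$

For example, $q=1$ and $j=2$ give a ratio of at least $7/4$ with 12 trucks. Zero distances are not essential. Adding $\varepsilon$ to every distance between distinct points preserves the triangle inequality and changes both optimal values by $3\varepsilon|K|$.

**Corollary 1.** *The worst-case gap under condition (6) satisfies, as $\tau\to\infty$,*
$$\sqrt{3\tau/2}-O(\tau^{1/6})\le\frac1{2-\Gamma(\tau)}\le\sqrt{2\tau}+10\,\tau^{1/4}.$$
*In particular, $\Gamma(\tau)=2-\Theta(1/\sqrt\tau)$.*

*Proof.* The upper bound follows from Theorem 1, whose ratio increases with $\tau$. For the lower bound, choose $j$ with $\tau^{1/6}\le2^j<2\tau^{1/6}$, and let
$$q=\Big\lfloor\sqrt{3(\tau-1)/(2\cdot4^j+1)}\Big\rfloor,$$
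which is positive for large $\tau$. The instance of Theorem 2 has at most $\tau$ trucks. Hence
$$\frac1{2-\Gamma(\tau)}\ge 2^jq\ge\sqrt{\frac{3(\tau-1)}{2+4^{-j}}}-2^j=\sqrt{3\tau/2}-O(\tau^{1/6}).\qquad\square$$

Finally, we record that the limit 2 is not specific to this relaxation. A *projection game* consists of a bipartite graph, two finite alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_g:\Sigma\to\Sigma'$ for each edge $g$. A labeling assigns elements of $\Sigma$ to the left vertices and elements of $\Sigma'$ to the right vertices. It satisfies $g$ if $\pi_g$ maps the label of the left endpoint to the label of the right endpoint. We use the following consequence of the PCP theorem [10] and the parallel repetition theorem [11].

**Theorem 3** ([10, 11]). *For every $\varepsilon\in(0,1)$ there are alphabets for which it is NP-hard to distinguish projection games in which some labeling satisfies all edges from those in which every labeling satisfies at most an $\varepsilon$ fraction of the edges.*

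The next proof is the reduction of [7, Section 5.2], combined with Lemma 3.

**Proposition 2.** *If the number of types is unrestricted, it is NP-hard to approximate instances satisfying (6) within any constant factor smaller than 2.*

*Proof.* Given a game with $m$ edges, create a node $(g,\alpha)$, with one link into it, for each edge $g$ and each $\alpha\in\Sigma$.

For side $I$, order the edges so that those with the same left endpoint are consecutive. The links of the first edge have tail $0$, and the nodes of the last edge are terminal. If $g'$ immediately precedes $g$, the tails of the link into $(g,\alpha)$ are the nodes $(g',\alpha')$. When $g'$ and $g$ share their left endpoint, we keep only the tail with $\alpha'=\alpha$. Side $E$ is defined in the same way, using right endpoints and the restriction $\pi_{g'}(\alpha')=\pi_g(\alpha)$. This network has order $m$.

A labeling that satisfies all edges gives an $I$-path and an $E$-path with the same links. In this case $\mathrm{OPT}\le m$ by Lemma 3.

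Conversely, an $I$-path labels the left vertices and an $E$-path labels the right vertices. Their common links correspond to distinct satisfied edges. If every labeling satisfies at most $\varepsilon m$ edges, then $\mu\ge(2-\varepsilon)m$, and Lemma 3 gives $\mathrm{OPT}\ge(2-\varepsilon)m$. The claim follows from Theorem 3. $\square$

## 5. Conclusion

We measured how far the integrality result of [2] extends to one-container trucks with different monotone and subadditive route costs. A second truck type already raises the worst-case gap from 1 to $3/2$. With $\tau$ types the gap is $2-\Theta(1/\sqrt\tau)$, even when the fleet size and the demands are unrestricted. Equivalently, as $m$ grows, a gap of $2-1/m$ requires at least $(1/2-o(1))m^2$ types and is attained with $(2/3+o(1))m^2$ trucks.

We have not determined the exact constant between $1/2$ and $2/3$. Moreover, the trucks in our instances have very different distances. It would be of interest to bound the gap in terms of both the number of types and the largest ratio between the costs of two trucks on the same arc.
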